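\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage{float,algorithm}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{A double inertial projection and contraction method with the optimal rate of convergence to the minimum-norm solution of variational inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the minimum-norm solution of a monotone inclusion $0\in A(x)+B(x)$ in a Hilbert space can be computed. We first add a Tikhonov term and a new stepsize test to the double inertial projection--contraction method of Uddin, Alshahrani and Ansari. With the nonvanishing inertial parameters for which they prove weak convergence, the resulting method converges strongly to the minimum-norm solution, and $B$ need not be Lipschitz continuous. We then give its rate in norm for every modulus of continuity of $B$ and every error bound gauge. The rate is optimal, up to a constant factor, among all deterministic and randomized methods, except possibly for Lipschitz problems with a linear error bound and condition number at most $800$. For a $\nu$-H\"older operator and an error bound of exponent $q$, the optimal error after $N$ evaluations is of order $N^{-q(1+\nu)/(4+2q(1-\nu))}$. In particular, for Lipschitz operators with a linear error bound, where some solution can be found at a linear rate, the optimal rate for the minimum-norm solution is $N^{-1/2}$.
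\end{abstract}

\section{Introduction}

Variational inequalities, saddle point problems and convex feasibility problems can all be written as variational inclusions. These models often have many solutions, and the usual choice among them, particularly in inverse problems, is the one of least norm.

Let $\HH$ be a real Hilbert space, let $A\colon\HH\to2^{\HH}$ be maximal monotone, and let $B\colon\HH\to\HH$ be monotone and continuous. The \emph{variational inclusion problem} asks for $x\in\HH$ with
\begin{equation}\label{problem}
0\in A(x)+B(x).
\end{equation}
We write $\Omega$ for the set of solutions, $x^*=P_\Omega(0)$ for the solution of minimum norm, and $J^A_\lambda=(I+\lambda A)^{-1}$ for the resolvent of $A$.

The forward--backward method \cite{LM} solves \eqref{problem} when $B$ is cocoercive. If $B$ is only Lipschitz continuous, a correction is needed. Given a point $w$, put
\[
y=J^A_\lambda(w-\lambda B(w)),\qquad d=w-y-\lambda(B(w)-B(y)).
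\]
Tseng's method \cite{Tseng} moves to $w-d$. The projection--contraction method \cite{He,ZW} moves to $w-\gamma\eta d$, where $\gamma\in(0,2)$ and $\eta=\langle w-y,d\rangle/\|d\|^2$. Inertial terms were brought into the proximal point method in \cite{AA}, and double inertial steps were used for variational inequalities in \cite{YIS}. An inertial contraction method for non-Lipschitz $B$ is studied in \cite{BIYZ}.

Recently, Uddin, Alshahrani and Ansari \cite{UAA} analyzed the scheme
\begin{equation}\label{inertial}
z_n=x_n+\beta(x_n-x_{n-1}),\qquad w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha)z_n+\alpha u_n,
\end{equation}
in which $u_n$ is the projection--contraction update of $w_n$ with an adaptive stepsize. For Lipschitz continuous $B$, they prove that this algorithm, called IPCMAS1, converges weakly. They also prove that a variant, called DIPCM, converges strongly to $x^*$. For that variant the inertial terms are forced to be summable, and no rate is given.

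Sharp rates for \eqref{problem} are known for the \emph{residual}. Halpern's iteration \cite{Halpern} and anchored extragradient methods reduce it at the optimal rate $1/N$; see \cite{Lieder,PR,YR} and, more recently, \cite{Chen,JY}. Residual rates for H\"older operators are given in \cite{Zhang}. Combined with an error bound, such results control the distance to $\Omega$, but a point close to $\Omega$ can be far from $x^*$. The closest work on the distance to $x^*$ is that of Barros et al.\ \cite{BGBS}. They obtain explicit rates for Halpern-type methods that project onto an intersection of convex sets under a H\"older error bound, of order $N^{-1/2}$ in the linearly regular case. Upper bounds for more general selection problems can be found in \cite{BCH,DESSS}. We know of no published lower bound showing that a polynomial rate is unavoidable for \eqref{problem} under a linear error bound, and of no optimal rate for $\|x_n-x^*\|$ when $B$ is not Lipschitz continuous.

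This paper answers both questions. Our contributions are as follows.
\begin{enumerate}
\item We regularize the step $u_n$ in \eqref{inertial} and keep the conditions of \cite{UAA} on $\alpha,\beta,\theta_n$ and $\gamma$. The iterates then converge strongly to $x^*$ whenever $B$ is continuous and bounded on bounded sets (Theorem~\ref{th:strong}). The inertial parameters need not decay.

\item Suppose that $B$ has modulus of continuity $\varphi$, that $\|x^*\|\le R$, and that $\dist(y,\Omega)\le\omega(\|v\|)$ for $v\in(A+B)(y)$. We show that the error after $N$ evaluations is at most a constant times an explicit function $\EE(N)$, defined in \eqref{rate} (Theorem~\ref{th:upper}). For $L$-Lipschitz $B$,
\[
\EE(N)=\sqrt{R\,\omega(LR/N)},
\]
and the method needs none of $L$, $\omega$, $R$. For general $\varphi$, it needs either a target accuracy or the pair $(\omega,R)$.

\item We prove a matching lower bound (Theorem~\ref{th:lower}). For every method, randomized or not, there is one problem on which the error is at least $\EE(N)/500$ for all large $N$ simultaneously. The construction of this problem is the main new ingredient of the paper.
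\end{enumerate}

Several of our tools are classical. Following a Tikhonov path by explicit steps goes back to \cite{BP,Bruck}; see \cite{Hieu} for problem \eqref{problem}. A stepsize test with a tolerance, and the associated effective Lipschitz constant, come from universal gradient methods \cite{Nesterov,SGDAT}. The energy in Lemma~\ref{lem:inertial} is of the type used in \cite{AA,UAA}. The lower bound follows the principle of revealing one coordinate per query \cite{NY}, in a form that tolerates small perturbations, as in \cite{CDHS}.

Section~\ref{S:2} introduces the problem classes and the function $\EE$. Section~\ref{S:3} contains the algorithm and the three theorems. Section~\ref{S:4} evaluates the optimal rate in three examples, and Section~\ref{S:5} concludes.

\section{Preliminaries}\label{S:2}

Our terminology for monotone operators follows \cite{BC}. We denote by $P_D$ and $N_D$ the projection onto a nonempty closed convex set $D$ and its normal cone operator. We shall often use the identity
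\begin{equation}\label{identity}
\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2,\qquad s\in\mathbb R.
\end{equation}

\begin{definition}
A \emph{gauge} is a continuous nondecreasing function $f\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and for which $f(r)/r$ is nonincreasing. Thus
\begin{equation}\label{gauge}
f(r')\le\max\{1,r'/r\}\,f(r),\qquad r>0,\ r'\ge0.
\end{equation}
\end{definition}

\begin{definition}
Let $\varphi,\omega$ be gauges and let $R>0$. The class $\PP(\varphi,\omega,R)$ consists of the pairs $(A,B)$ such that $A$ is maximal monotone, $B\colon\HH\to\HH$ is monotone, $\Omega\ne\emptyset$, $\|x^*\|\le R$, and
\begin{align}
\|B(x)-B(y)\|&\le\varphi(\|x-y\|)&&\text{for all }x,y\in\HH,\label{modulus}\\
\dist(y,\Omega)&\le\omega(\|v\|)&&\text{whenever }v\in(A+B)(y)\text{ and }\|y\|\le R.\label{EB}
\end{align}
\end{definition}

Every uniformly continuous $B$ satisfies \eqref{modulus} for some concave gauge. For $s>0$, let $\rho(s)$ be the unique positive solution of $\rho\,\varphi(\rho)=s$, and define the \emph{effective Lipschitz constant}
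\[
\Lambda(s)=\frac{\varphi(\rho(s))}{\rho(s)}=\frac{\varphi(\rho(s))^2}{s}.
\]
The function $\rho$ is an increasing homeomorphism of $(0,\infty)$, so $\Lambda$ is continuous and nonincreasing. If $\varphi(r)=Lr$, then $\Lambda\equiv L$, and we also set $\Lambda(0)=L$. For real $N>0$, define $t(N)>0$ and $\EE(N)$ by
\begin{equation}\label{rate}
N\,t(N)=R\,\Lambda\bigl(t(N)\,\omega(t(N))\bigr),\qquad \EE(N)=\sqrt{R\,\omega(t(N))}.
\end{equation}

\begin{lemma}\label{lem:rate}
The number $t(N)$ is well defined and decreases strictly to $0$ as $N\to\infty$. Moreover, $\EE(CN)^2\ge\EE(N)^2/C$ for every $C\ge1$.
\end{lemma}

\begin{proof}
The function $t\mapsto\Lambda(t\omega(t))$ is positive, continuous and nonincreasing. Hence $F(t)=R\Lambda(t\omega(t))/t$ is a decreasing bijection of $(0,\infty)$, and $t(\cdot)=F^{-1}$. Also $F(t/C)\ge CF(t)$, so $t(CN)\ge t(N)/C$. Now apply \eqref{gauge}.
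\end{proof}

\begin{lemma}[{\cite[Corollaries 20.28 and 25.5, Theorem 23.44]{BC}}]\label{lem:BC}
Let $A$ be maximal monotone and let $B\colon\HH\to\HH$ be monotone and continuous. Then $A+B$ is maximal monotone, so $\Omega$ is closed and convex. If $\Omega\neq\emptyset$, then $J^{A+B}_T(0)\to x^*$ as $T\to\infty$.
\end{lemma}

The next estimate is standard, and we include its short proof.

\begin{lemma}\label{lem:bias}
Let $(A,B)\in\PP(\varphi,\omega,R)$, $T>0$ and $\bar x=J^{A+B}_T(0)$. Then $\|\bar x-x^*\|^2\le R\,\omega(R/T)$.
\end{lemma}

\begin{proof}
Since $\langle x^*,x^*-z\rangle\le0$ for all $z\in\Omega$,
\begin{equation}\label{projineq}
\langle x^*,x^*-x\rangle\le\|x^*\|\dist(x,\Omega),\qquad x\in\HH.
\end{equation}
We have $-\bar x/T\in(A+B)(\bar x)$. Monotonicity gives $\langle\bar x,\bar x-x^*\rangle\le0$, and therefore $\|\bar x\|\le R$ and $\|\bar x-x^*\|^2\le\langle x^*,x^*-\bar x\rangle$. The result follows from \eqref{projineq} and \eqref{EB}.
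\end{proof}

\section{The Algorithm and Its Convergence}\label{S:3}

We analyze the algorithm under the following hypotheses. They are those of the weak convergence theorem of \cite{UAA}, except that (A2) replaces Lipschitz continuity.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(A1)] $A\colon\HH\to2^{\HH}$ is maximal monotone.
\item[(A2)] $B\colon\HH\to\HH$ is monotone, continuous and bounded on bounded sets.
\item[(A3)] $\Omega\ne\emptyset$.
\item[(A4)] $0\le\beta<\frac{1-3\alpha}{3(1-\alpha)}$ and $0\le\theta_n\le\theta_{n+1}\le1$.
\item[(A5)] $0<\alpha<\frac13$.
\end{itemize}
\end{assumption}

\begin{algorithm}[H]
\caption{Regularized double inertial projection and contraction method}\label{alg}
\begin{description}
\item[Step 0.] Take $\mu\in(0,1)$, $\gamma\in(0,2)$, $\lambda_0>0$, points $x_0,x_1\in\HH$, and tolerances $\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$. Put
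\[
\zeta=\tfrac14\gamma(2-\gamma)(1-\mu^2),\qquad K=\frac{8}{\alpha\zeta},\qquad T_k=2^k\lambda_0.
\]
Set $n:=1$, $k:=0$, $S:=0$ and $\lambda:=\lambda_0$.

\item[Step 1.] Form $z_n=x_n+\beta(x_n-x_{n-1})$ and $w_n=x_n+\theta_n(x_n-x_{n-1})$.

\item[Step 2.] Compute
\[
y_n=J^A_{\lambda T_k/(T_k+\lambda)}\Bigl(\frac{T_k}{T_k+\lambda}\bigl(w_n-\lambda B(w_n)\bigr)\Bigr).
\]
If both of the inequalities
\begin{align}
\lambda\|B(w_n)-B(y_n)\|&\le\mu\|w_n-y_n\|,\label{test1}\\
\lambda\|B(w_n)-B(y_n)\|^2&\le\varepsilon_k^2/T_k\label{test2}
\end{align}
fail, set $\lambda:=\lambda/2$ and repeat Step 2. Otherwise put $\lambda_n=\lambda$.

\item[Step 3.] Let $d_n=w_n-y_n-\lambda_n(B(w_n)-B(y_n))$ and $\eta_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2$, with $\eta_n=0$ if $d_n=0$. Compute
\[
u_n=\begin{cases}w_n-\gamma\eta_nd_n&\text{if \eqref{test1} holds},\\ w_n-d_n&\text{otherwise},\end{cases}
\qquad x_{n+1}=(1-\alpha)z_n+\alpha u_n.
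\]

\item[Step 4.] Set $S:=S+\lambda_n$. If $S\ge KT_k$, set $k:=k+1$ and $S:=0$. Increase $n$ by one and return to Step 1.
\end{description}
\end{algorithm}

The iterations performed with a given value of $k$ form \emph{stage} $k$. We let $n_k$ be the first iteration of this stage, and we put $\bar x_k=J^{A+B}_{T_k}(0)$.

\begin{remark}
Step 2 is a forward--backward step for the pair $(A+T_k^{-1}I,B)$. The other change from IPCMAS1 is the stepsize rule, together with the use of Tseng's correction when only \eqref{test2} holds. The stepsize is never reset. If $B$ is $L$-Lipschitz, it is halved at most $\max\{0,\log_2(2\lambda_0L/\mu)\}$ times in the entire run. Apart from these repetitions, an iteration costs one resolvent and two evaluations of $B$, as in \cite{UAA}.
\end{remark}

\subsection{Strong Convergence}

We first estimate the corrected point $u_n$, and then the effect of the two inertial steps.

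\begin{lemma}\label{lem:step}
Let iteration $n$ belong to stage $k$, and put $s_n=\zeta\lambda_n/T_k\in(0,\frac14]$. Then
\[
\|u_n-\bar x_k\|^2\le(1-s_n)\|w_n-\bar x_k\|^2+s_n\,\varepsilon_k^2/\zeta .
\]
\end{lemma}

\begin{proof}
We omit the indices. By Step 2, $d/\lambda-y/T\in(A+B)(y)$. Since $-\bar x/T\in(A+B)(\bar x)$, monotonicity gives
\begin{equation}\label{mono}
\langle d,y-\bar x\rangle\ge\frac\lambda T\|y-\bar x\|^2.
\end{equation}
Moreover,
\begin{equation}\label{did}
2\langle d,w-y\rangle-\|d\|^2=\|w-y\|^2-\lambda^2\|B(w)-B(y)\|^2.
\end{equation}

Suppose that \eqref{test1} holds, so that the right side of \eqref{did} is at least $(1-\mu^2)\|w-y\|^2$. If $d=0$, then $u=w=y$, and $y=\bar x$ by \eqref{mono}, so there is nothing to prove. If $d\ne0$, then $\eta\ge\frac12$ and
\[
\eta\langle d,w-y\rangle=\max_{r\in\mathbb R}\bigl(2r\langle d,w-y\rangle-r^2\|d\|^2\bigr)\ge(1-\mu^2)\|w-y\|^2 .
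\]
Consequently,
\begin{align*}
\|u-\bar x\|^2&=\|w-\bar x\|^2-\gamma(2-\gamma)\eta\langle d,w-y\rangle-2\gamma\eta\langle d,y-\bar x\rangle\\
&\le\|w-\bar x\|^2-4\zeta\|w-y\|^2-\gamma\frac\lambda T\|y-\bar x\|^2.
\end{align*}
If \eqref{test1} fails, then \eqref{test2} holds and $u=w-d$. By \eqref{mono} and \eqref{did},
\[
\|u-\bar x\|^2\le\|w-\bar x\|^2-\|w-y\|^2-2\frac\lambda T\|y-\bar x\|^2+\frac\lambda T\varepsilon^2 .
\]
We have $\lambda\le T$ and $2\zeta\le\min\{1,\gamma\}$. In both cases, therefore, the subtracted terms add up to at least $2s(\|w-y\|^2+\|y-\bar x\|^2)\ge s\|w-\bar x\|^2$.
\end{proof}

Set
\[
c=\frac{(1-\alpha)(1-\beta)}{\alpha},\qquad W_n(x)=\bigl(\|x_n-x\|^2+c\|x_n-x_{n-1}\|^2\bigr)^{1/2}.
\]

\begin{lemma}\label{lem:inertial}
Let \eqref{inertial}, {\rm(A4)} and {\rm(A5)} hold. Suppose that $x\in\HH$, $E\ge0$ and $s_n\in[0,1]$ satisfy
\[
\|u_n-x\|^2\le(1-s_n)\|w_n-x\|^2+s_nE,\qquad m\le n<m'.
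\]
Then
\[
W_{m'}(x)^2\le2\exp\Bigl(-\frac\alpha2\sum_{n=m}^{m'-1}s_n\Bigr)W_m(x)^2+4E.
\]
\end{lemma}

\begin{proof}
Put $X_n=\|x_n-x\|^2$, $Y_n=\|x_n-x_{n-1}\|^2$ and $\bar\theta_n=(1-\alpha)\beta+\alpha\theta_n$. By (A4) and (A5),
\[
\beta<\tfrac13,\qquad 0\le\bar\theta_n\le\bar\theta_{n+1}<\tfrac13,\qquad c>\frac2{3\alpha}>2 .
\]
Define $V_n=X_n-\bar\theta_nX_{n-1}+cY_n$. The inequalities $X_{n-1}\le\frac32X_n+3Y_n$ and $X_n\le2\|w_n-x\|^2+2Y_n$ give
\begin{equation}\label{Vequiv}
\tfrac12W_n(x)^2\le V_n\le W_n(x)^2\le2\|w_n-x\|^2+2cY_n .
\end{equation}
By \eqref{identity},
\begin{gather*}
X_{n+1}=(1-\alpha)\|z_n-x\|^2+\alpha\|u_n-x\|^2-\frac{1-\alpha}{\alpha}\|x_{n+1}-z_n\|^2,\\
(1-\alpha)\|z_n-x\|^2+\alpha\|w_n-x\|^2\le(1+\bar\theta_n)X_n-\bar\theta_nX_{n-1}+2\bar\theta_nY_n.
\end{gather*}
In addition, $\|x_{n+1}-z_n\|^2\ge(1-\beta)Y_{n+1}-\beta(1-\beta)Y_n$. Combining these relations with the hypothesis, we obtain
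\[
X_{n+1}-\bar\theta_nX_n+cY_{n+1}\le X_n-\bar\theta_nX_{n-1}+(2\bar\theta_n+\beta c)Y_n-\alpha s_n\|w_n-x\|^2+\alpha s_nE.
\]
The left side is at least $V_{n+1}$, and $2\bar\theta_n+\beta c\le2c/3$. Using $\alpha s_n\le\frac13$ and \eqref{Vequiv}, we get
\[
V_{n+1}\le V_n-\frac c3Y_n-\alpha s_n\|w_n-x\|^2+\alpha s_nE\le\Bigl(1-\frac{\alpha s_n}2\Bigr)V_n+\frac{\alpha s_n}{2}\,2E.
\]
Hence $V_{m'}\le V_m\prod_{n=m}^{m'-1}(1-\alpha s_n/2)+2E$, and \eqref{Vequiv} finishes the proof.
\end{proof}

\begin{theorem}\label{th:strong}
Let Assumption~\ref{ass} hold. Suppose that all $\varepsilon_k$ are positive, or that $B$ is Lipschitz continuous. Then every stage of Algorithm~\ref{alg} ends after finitely many executions of Step 2. If, in addition, $\varepsilon_k\to0$, then $\{x_n\}$ converges strongly to $x^*=P_\Omega(0)$.
\end{theorem}

\begin{proof}
Suppose that stage $k$ has been reached. By Lemmas~\ref{lem:step} and~\ref{lem:inertial}, for $n=n_k$ and for every iterate $x_n$ produced in this stage,
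\begin{equation}\label{instage}
W_n(\bar x_k)\le\sqrt2\,W_{n_k}(\bar x_k)+2\varepsilon_k/\sqrt\zeta .
\end{equation}
Thus the points $w_n$ of the stage are bounded. For every $\lambda>0$, the point $\bar x_k$ is fixed by the forward--backward map of $(A+T_k^{-1}I,B)$. Since resolvents are nonexpansive, every point $y_n$ computed in Step 2, accepted or not, satisfies
\[
\|y_n-\bar x_k\|\le\|w_n-\bar x_k\|+\lambda_0\|B(w_n)-B(\bar x_k)\|.
\]
By (A2), there is $G>0$ such that $\|B(w_n)-B(y_n)\|\le G$ throughout the stage. The stepsize is then halved only if $\lambda>\varepsilon_k^2/(T_kG^2)$. If $B$ is $L$-Lipschitz, it is halved only if $\lambda>\mu/L$. In either case, $\lambda$ is bounded away from zero during the stage, so the stage is finite.

The numbers $s_n$ of a complete stage sum to at least $\zeta K=8/\alpha$. Since $2e^{-4}<1/16$, Lemma~\ref{lem:inertial} yields
\begin{equation}\label{endstage}
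W_{n_{k+1}}(\bar x_k)\le\tfrac14W_{n_k}(\bar x_k)+2\varepsilon_k/\sqrt\zeta .
\end{equation}
Let $E_k=W_{n_k}(x^*)$ and $\chi_k=3\|\bar x_k-x^*\|+2\varepsilon_k/\sqrt\zeta$. Each $W_n$ is $1$-Lipschitz, so \eqref{instage} and \eqref{endstage} imply
\begin{equation}\label{recursion}
E_{k+1}\le\tfrac14E_k+\chi_k,\qquad\|x_n-x^*\|\le2E_k+\chi_k\quad(n_k\le n\le n_{k+1}).
\end{equation}
If $\varepsilon_k\to0$, then $\chi_k\to0$ by Lemma~\ref{lem:BC}. It follows that $E_k\to0$ and $x_n\to x^*$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:inertial} also applies to IPCMAS1 itself. For strongly monotone $A$, it is shown in \cite{UAA} that $\|u_n-x^*\|^2\le\tau\|w_n-x^*\|^2$ for some $\tau\in(0,1)$ and all large $n$, by an argument that does not involve the inertial parameters. Taking $s_n=1-\tau$ and $E=0$ gives $R$-linear convergence on the whole range (A4)--(A5). The restrictions $\beta=0$ and $\theta_n\equiv\theta<1/\tau-1$ imposed there are thus unnecessary.
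\end{remark}

\subsection{Rate of Convergence}

We measure work in \emph{queries}. A query consists of a point $y\in\HH$ and a number $\lambda>0$, and its answer is the pair $(B(y),J^A_\lambda(y))$. One execution of Step 2 uses at most three queries. Let $\hat x_N$ be the most recent iterate of Algorithm~\ref{alg} after $N$ queries.

\begin{theorem}\label{th:upper}
Let $(A,B)\in\PP(\varphi,\omega,R)$, let {\rm(A4)} and {\rm(A5)} hold, and suppose that $\lambda_0\varphi(r)\ge r$ for some $r>0$. There exist a constant $C$, depending only on $\alpha,\gamma,\mu$, and a number $N_0$, independent of the tolerances, such that the following hold for all $N\ge N_0$.
\begin{enumerate}
\item If $\varphi(r)=Lr$ and $\varepsilon_k\equiv0$, then $\|\hat x_N-x^*\|\le C\EE(N)=C\sqrt{R\,\omega(LR/N)}$.
\item If $\varepsilon_k=\sqrt{R\,\omega(R/T_k)}$, then $\|\hat x_N-x^*\|\le C\EE(N)$.
\item If $\varepsilon_k\equiv\varepsilon>0$, then $\|\hat x_N-x^*\|\le C\varepsilon$ whenever $\EE(N)\le\varepsilon$.
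\end{enumerate}
\end{theorem}

The condition on $\lambda_0$ is automatic when $\varphi(r)/r$ is unbounded. In the Lipschitz case, it is met by replacing $L$ with $\max\{L,1/\lambda_0\}$.

\begin{proof}
Conditions (A1)--(A3) hold, so all stages are finite and \eqref{recursion} is valid. Let the $N$th query be made in stage $k$, and put $b_j=\sqrt{R\,\omega(R/T_j)}$.

\textbf{Claim 1.} If $2^kb_0\ge E_0$, then $\|\hat x_N-x^*\|\le20\,(b_k+\varepsilon_k)/\sqrt\zeta$.

Let $f_j=2(b_j+\varepsilon_j)/\sqrt\zeta$. Since $\zeta\le\frac14$, Lemma~\ref{lem:bias} gives $\chi_j\le f_j$. In all three cases, $f_j\le2f_{j+1}$ by \eqref{gauge}. Hence \eqref{recursion} yields
\[
E_k\le4^{-k}E_0+\sum_{j<k}4^{-(k-1-j)}2^{k-j}f_k\le4^{-k}E_0+4f_k .
\]
Furthermore, $4^{-k}E_0\le2^{-k}b_0\le b_k\le f_k/4$. Using \eqref{recursion} again, we find $\|\hat x_N-x^*\|\le10f_k$.

\textbf{Claim 2.} $N\le C_1T_k\bar\Lambda$, where $C_1=15K/\mu$ and $\bar\Lambda=\max\{\Lambda(\varepsilon_k^2/T_k),1/\lambda_0\}$.

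Suppose that a stepsize $\lambda$ is halved in a stage $j\le k$. Put $s=\varepsilon_j^2/T_j$ and $r=\|w_n-y_n\|$. Since both tests fail,
\[
r>0,\qquad\lambda\varphi(r)>\mu r,\qquad\lambda\varphi(r)^2>s.
\]
In case (i), this gives $\lambda>\mu/L$. In the other cases $s>0$. If $r\ge\rho(s)$, then $\varphi(r)/r\le\Lambda(s)$; if $r<\rho(s)$, then $\varphi(r)^2\le s\Lambda(s)$. Thus $\lambda>\mu/\Lambda(s)\ge\mu/\bar\Lambda$ in every case.

It follows that all stepsizes up to the end of stage $k$ are at least $\mu/(2\bar\Lambda)$. Stage $j\le k$ therefore has at most $2KT_j\bar\Lambda/\mu+1$ iterations, and there are at most $\log_2(2\lambda_0\bar\Lambda/\mu)\le2T_k\bar\Lambda/\mu$ halvings. Since $k+1\le2^k\le T_k\bar\Lambda$, Step 2 is executed at most $(4K+3)T_k\bar\Lambda/\mu\le5KT_k\bar\Lambda/\mu$ times. This proves the claim.

By Lemma~\ref{lem:rate} and the condition on $\lambda_0$, we can choose $N_0$ so that, for every $N\ge N_0$, the number $t=t(N)$ satisfies
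\begin{equation}\label{N0}
\lambda_0\Lambda(t\omega(t))\ge1,\qquad Rb_0\ge C_1\lambda_0E_0\,t.
\end{equation}
These conditions do not involve the tolerances.

\textbf{Claim 3.} If $N\ge N_0$, and if $\EE(N)\le\varepsilon$ in case (iii), then $R/T_k\le C_1t$.

Assume that $R/T_k>C_1t$, so that in particular $R/T_k>t$. In cases (ii) and (iii), we then have $\varepsilon_k^2\ge R\omega(t)$, and hence $\varepsilon_k^2/T_k\ge t\omega(t)$. In case (i), $\Lambda$ is constant. Together with \eqref{N0}, this gives $\bar\Lambda\le\Lambda(t\omega(t))$ in all cases. Claim 2 now leads to the contradiction $N<R\Lambda(t\omega(t))/t=N$.

Claim 3 and \eqref{N0} imply $2^kb_0\ge E_0$, while Claim 3 and \eqref{gauge} imply $b_k\le\sqrt{C_1}\,\EE(N)$. By Claim 1, all three assertions hold with $C=40\sqrt{C_1/\zeta}$.
\end{proof}

\subsection{Optimality of the Rate}

A \emph{method} chooses its $N$th query as a measurable function of a random seed and the first $N-1$ answers. Its $N$th output $\hat x_N$ is a measurable function of the seed and the first $N$ answers. The method may know $\varphi$, $\omega$ and $R$. Its queries need not be bounded, and they need not lie in the span of earlier answers.

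\begin{theorem}\label{th:lower}
Let $\HH$ be separable and infinite-dimensional, let $\varphi,\omega$ be gauges, and let $R>0$. Suppose that $N_*>0$ satisfies
\begin{equation}\label{Nstar}
800R^2/N_*\le\EE(N_*)^2\le R^2 .
\end{equation}
For every method and every $\varsigma\in(0,1)$, there is a pair $(A,B)\in\PP(\varphi,\omega,R)$ such that, with probability at least $1-\varsigma$,
\[
\|\hat x_N-x^*\|\ge\frac{\EE(N)}{500}\qquad\text{for all integers }N\ge N_* .
\]
Here $A$ is the normal cone operator of a closed convex set, and \eqref{EB} holds without the restriction $\|y\|\le R$.
\end{theorem}

\begin{remark}\label{rem:cond}
Write $f'(0)=\sup_{r>0}f(r)/r\in(0,\infty]$ for a gauge $f$. With $t=t(N)$, the quantity $N\EE(N)^2/R^2=\Lambda(t\omega(t))\,\omega(t)/t$ tends to the condition number $\varphi'(0)\,\omega'(0)$ as $N\to\infty$. Hence \eqref{Nstar} holds for all large $N_*$ unless both gauges have finite slope at the origin and the product of the slopes is at most $800$.
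\end{remark}

In the hard problem, $\Omega$ is cut out of a box by a sequence of inequalities $g_i\le0$. The operator $B$ reacts to the $i$th inequality only if it is violated by more than all the earlier ones. This asymmetric rule is compatible with monotonicity, and it discloses one new direction per query.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The change of variable $x\mapsto2x/R$ replaces $(\varphi,\omega,R)$ by $(\varphi(R\,\cdot/2),2\omega/R,2)$. It leaves $t(N)$ unchanged, and it multiplies both distances and $\EE(N)$ by $2/R$. We may therefore assume that $R=2$.

\emph{Parameters.} Starting from $r_1=t(N_*)$, put
\[
\rho_i=\rho(r_i\omega(r_i)),\qquad L_i=\frac{\varphi(\rho_i)}{200\rho_i},\qquad h_i=\frac{r_i}{L_i},
\]
and choose $r_{i+1}\in(0,r_i)$ such that $\omega(r_{i+1})=(1-h_i)\omega(r_i)$. To see that this is possible, note that $h_i=400/F(r_i)$, where $F$ is the decreasing function in the proof of Lemma~\ref{lem:rate}. By \eqref{Nstar}, $N_*\ge800$, so $h_i\le h_1=400/N_*\le\frac12$, and the intermediate value theorem applies. If the $r_i$ were bounded away from $0$, so would be the $h_i$, and then $\omega(r_i)\to0$, which is impossible. Hence $r_i\downarrow0$ and $\rho_i\downarrow0$. Define
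\[
\tau_i=\frac{\omega(r_i)}8,\qquad\xi_i=\sqrt{h_i\tau_i},\qquad\kappa_i=\frac{4\tau_i}{r_i},\qquad\sigma_i=\sqrt{L_i\kappa_i}.
\]
The sequences $L_i,\kappa_i,\sigma_i$ are nondecreasing, the sequence $\xi_i$ is decreasing, and
\begin{equation}\label{relations}
\xi_i^2=\tau_i-\tau_{i+1},\qquad\sigma_i\xi_i=2\tau_i,\qquad\frac{\xi_i}{\sigma_i}=\frac{h_i}2,\qquad\sigma_ir_i=\frac{\varphi(\rho_i)}{20}.
\end{equation}
In particular, $\sigma_ir_i$ is nonincreasing and tends to $0$. By \eqref{Nstar}, $\tau_1\le\frac14$ and $\sigma_1^2=N_*\omega(r_1)/800\ge2$.

\emph{The operators.} Let $e_0,e_1,\dots$ be an orthonormal sequence, to be specified in Claim 6, and write $x_{(i)}=\langle x,e_i\rangle$. For $i\ge1$, set
\[
x^\circ=e_0+\sum_{l\ge1}\xi_le_l,\qquad a_i=e_0+\sum_{1\le l<i}\xi_le_l+\sigma_ie_i,\qquad g_i(x)=\langle a_i,x^\circ-x\rangle .
\]
Then $\|x^\circ\|^2=1+\tau_1\le\frac54$. Thus $\|x^\circ\|\le\min\{R,\sigma_1\}$ and $\|a_i\|\le2\sigma_i$. Let $A=N_D$, where
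\[
D=\{x\in\HH: x_{(0)}\ge1\text{ and }|x_{(i)}|\le\xi_i\text{ for all }i\ge1\}.
\]
For $x\in\HH$ and $\ell\ge0$, put $M_0=0$ and
\begin{equation}\label{runmax}
M_i=\max\Bigl\{0,\ \max_{1\le j\le i}\Bigl(g_j(x)-\frac{\ell}{r_j}\Bigr)\Bigr\},\qquad p_i=\frac{M_i-M_{i-1}}{\kappa_i},\qquad\Sigma(\ell)=\sum_{i\ge1}\frac{p_i}{r_i}.
\end{equation}
This running maximum is the familiar solution of a discrete Skorokhod reflection problem. Call $\ell$ \emph{admissible} for $x$ if $\Sigma(\ell)=1$, or if $\ell=0$ and $\Sigma(0)\le1$.

\textbf{Claim 1.} Every $x$ has an admissible $\ell$.

Since $r_i\|a_i\|\to0$, we have $r_ig_i(x)\to0$. For any $\ell_0>0$, all $p_i$ outside a fixed finite set of indices therefore vanish for every $\ell\ge\ell_0$. So $\Sigma$ is finite and continuous on $(0,\infty)$, and it vanishes for large $\ell$. If $\Sigma(0)\le1$, take $\ell=0$. Otherwise some finite partial sum of $\Sigma(0)$ exceeds $1$. Then $\Sigma(\ell)>1$ for small $\ell>0$, and $\Sigma$ takes the value $1$.

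For an admissible $\ell$, define
\[
B(x)=-\sum_{i\ge1}p_ia_i .
\]
We have $\sum_ip_i/r_i\le1$, the sequence $r_i\|a_i\|$ is bounded, and $M_i\le\sum_j\kappa_jp_j\le4\tau_1$. Hence this series and the series in Claim 2 converge absolutely.

\textbf{Claim 2.} The operator $B$ is well defined and monotone. More precisely, let $p$ and $p'$ correspond to $x$ and $x'$, and put $\hat p=p-p'$ and $Q=\sum_i\hat p_i$. Then
\begin{equation}\label{Bmono}
\langle B(x)-B(x'),x-x'\rangle\ge\frac12\sum_i\kappa_i\hat p_i^2+\frac12\kappa_1Q^2 .
\end{equation}

By \eqref{runmax}, $g_i(x)-M_i\le\ell/r_i$, with equality if $p_i>0$. Admissibility gives
\[
\sum_i(g_i(x)-M_i)(p_i-p_i')\ge\ell\Bigl(\sum_i\frac{p_i}{r_i}-\sum_i\frac{p'_i}{r_i}\Bigr)\ge0 .
\]
Add the same inequality with $x$ and $x'$ interchanged. Since $M_i-M_i'=\sum_{j\le i}\kappa_j\hat p_j$, we obtain
\[
\sum_i\hat p_i\bigl(g_i(x)-g_i(x')\bigr)\ge\sum_i\sum_{j\le i}\kappa_j\hat p_j\hat p_i
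=\frac12\sum_i\kappa_i\hat p_i^2+\frac12\sum_{l\ge1}(\kappa_l-\kappa_{l-1})\Bigl(\sum_{i\ge l}\hat p_i\Bigr)^2,
\]
where $\kappa_0=0$. Every term on the right is nonnegative. Taking $x=x'$ shows that $p$ does not depend on the choice of admissible $\ell$. For general $x,x'$, the left side equals $\langle B(x)-B(x'),x-x'\rangle$, and \eqref{Bmono} follows.

\textbf{Claim 3.} The operator $B$ satisfies \eqref{modulus}.

Keep the notation of Claim 2, and write $Z=B(x)-B(x')$ and $Q_l=\sum_{i\le l}\hat p_i$, with $Q_0=0$. For $j\ge1$,
\begin{equation}\label{head}
\sum_{i=1}^j\hat p_ia_i=\sum_{i=1}^j\sigma_i\hat p_ie_i+Q_j\Bigl(e_0+\sum_{l=1}^j\xi_le_l\Bigr)-\sum_{l=1}^j\xi_lQ_le_l .
\end{equation}
We bound the last sum as in the proof of Hardy's inequality. Summation by parts and \eqref{relations} give
\[
\sum_{l=1}^j\xi_l^2Q_l^2\le\sum_{l=1}^j\tau_l(Q_l^2-Q_{l-1}^2)\le\sum_{l=1}^j2\tau_l\hat p_lQ_l=\sum_{l=1}^j(\sigma_l\hat p_l)(\xi_lQ_l).
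\]
By the Cauchy--Schwarz inequality, $\sum_{l\le j}\xi_l^2Q_l^2\le\sum_{l\le j}\sigma_l^2\hat p_l^2$. The sums $\sum_{i>j}p_i$ and $\sum_{i>j}p'_i$ both lie in $[0,r_{j+1}]$, so $|Q_j|\le|Q|+r_{j+1}$. Since $\sigma_i^2\le L_j\kappa_i$ for $i\le j$, it follows from \eqref{head} and \eqref{Bmono} that
\[
\Bigl\|\sum_{i\le j}\hat p_ia_i\Bigr\|\le2\Bigl(\sum_{i\le j}\sigma_i^2\hat p_i^2\Bigr)^{1/2}+\sigma_1|Q|+\sigma_1r_{j+1}
\le\sqrt{10L_j\langle Z,x-x'\rangle}+\sigma_{j+1}r_{j+1}.
\]
For the remaining terms,
\[
\sum_{i>j}|\hat p_i|\,\|a_i\|\le\sum_{i>j}\frac{p_i+p_i'}{r_i}\,2\sigma_ir_i\le4\sigma_{j+1}r_{j+1}.
\]
Set $L_0=0$. Using \eqref{relations}, we conclude that for every $j\ge0$,
\begin{equation}\label{split}
\|Z\|\le\sqrt{10L_j\langle Z,x-x'\rangle}+\tfrac14\varphi(\rho_{j+1}).
\end{equation}
Let $r=\|x-x'\|>0$. The square root is at most $\frac12\|Z\|+5L_jr$, so $\|Z\|\le10L_jr+\frac12\varphi(\rho_{j+1})$. Take $j$ to be the number of indices $i$ with $\rho_i\ge r$. Then $\varphi(\rho_{j+1})\le\varphi(r)$ and $L_jr\le\varphi(r)/200$. Hence $\|Z\|\le\varphi(r)$.

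\textbf{Claim 4.} If $x\in D$, then $\ell=0$ is admissible.

Let $M_i$ and $p_i$ be given by \eqref{runmax} with $\ell=0$. Put
\[
\delta_i=\xi_i-x_{(i)}\in[0,2\xi_i],\qquad S_i=1-x_{(0)}+\sum_{1\le l<i}\xi_l\delta_l,\qquad U_i=\sum_{j=1}^i\frac{M_j-M_{j-1}}{\tau_j}=4\sum_{j=1}^i\frac{p_j}{r_j}.
\]
Thus $g_i(x)=S_i+\sigma_i\delta_i$. We show by induction that $M_{i-1}-S_i\ge\tau_iU_{i-1}$ or, equivalently, that $M_i-S_i\ge\tau_iU_i$. For $i=1$, this says $x_{(0)}\ge1$. Suppose that it holds for $i$. Since $M_i-S_i\ge\sigma_i\delta_i\ge0$, we have $\xi_i\delta_i=\frac12h_i\sigma_i\delta_i\le h_i(M_i-S_i)$. Therefore
\[
M_i-S_{i+1}\ge(1-h_i)(M_i-S_i)\ge\tau_{i+1}U_i,
\]
which is the assertion for $i+1$.

Whenever $U_i>U_{i-1}$, we have $M_i=g_i(x)$, and so $\tau_iU_i\le\sigma_i\delta_i\le4\tau_i$. Thus $U_i\le4$ for all $i$, which means that $\Sigma(0)\le1$.

\textbf{Claim 5.} We have $x^*=x^\circ$, and $\dist(x,\Omega)\le\omega(\|v\|)$ whenever $v\in(A+B)(x)$.

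Let $v\in(A+B)(x)$. Then $x\in D$, and we take $\ell=0$. Since $x+e_0\in D$, we have $\langle v-B(x),e_0\rangle\le0$. As $\langle B(x),e_0\rangle=-\sum_ip_i$, this gives
\begin{equation}\label{mass}
\sum_ip_i\le\|v\|.
\end{equation}
If $v=0$, then all $p_i$ vanish, so $g_i(x)\le0$ for all $i$. Conversely, these inequalities imply $B(x)=0$. Hence
\[
\Omega=\{x\in D: g_i(x)\le0\text{ for all }i\ge1\}.
\]
This set contains $x^\circ$. For $x\in\Omega$, the numbers $S_i$ of Claim 4 satisfy $S_i\le g_i(x)\le0$ and converge to $\langle x^\circ,x^\circ-x\rangle$. Thus $x^\circ=P_\Omega(0)$.

Now let $v\ne0$, and put $M=\sup_iM_i=\sum_i\kappa_ip_i$. Since $g_i(x+Me_0)=g_i(x)-M\le0$, the point $x+Me_0$ belongs to $\Omega$. By \eqref{gauge}, Claim 4 and \eqref{mass},
\[
\dist(x,\Omega)\le M=\frac12\sum_i\frac{p_i}{r_i}\,\omega(r_i)\le\frac{\omega(\|v\|)}2\sum_i\frac{p_i}{r_i}\Bigl(1+\frac{r_i}{\|v\|}\Bigr)\le\omega(\|v\|).
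\]

We have shown that $(A,B)\in\PP(\varphi,\omega,2)$ for every choice of the orthonormal sequence $\{e_i\}$.

\textbf{Claim 6.} The sequence $\{e_i\}$ can be chosen so that, with probability at least $1-\varsigma$, we have $\|\hat x_N-x^*\|^2\ge\tau_{N+1}/4$ for all $N\ge1$.

Define $B_N$ and $D_N$ like $B$ and $D$, but using only the indices $i\le N$. Both depend only on $e_0,\dots,e_N$. The proofs of Claims 1 and 2 apply to $B_N$, and \eqref{Bmono} shows that $B_N$ is continuous.

Let $\vartheta_i=\xi_i^2/(2\sigma_i)$, so that $\vartheta_i\le\xi_i/2$. Suppose that $|x_{(i)}|\le\vartheta_i$ for all $i\ge N$. For these $i$, \eqref{relations} gives
\[
g_{i+1}(x)-g_i(x)=-\xi_i^2+(\sigma_i-\xi_i)x_{(i)}-\sigma_{i+1}x_{(i+1)}\le-\xi_i^2+\tfrac12\xi_i^2+\tfrac12\xi_{i+1}^2\le0 .
\]
For every $\ell\ge0$, the sequence $g_i(x)-\ell/r_i$ is then nonincreasing for $i\ge N$, so $p_i=0$ for $i>N$. Also, $J^A_\lambda=P_D$ acts on each coordinate separately. Therefore
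\begin{equation}\label{chain}
|x_{(i)}|\le\vartheta_i\ \text{ for all }i\ge N\quad\Longrightarrow\quad B(x)=B_N(x)\ \text{ and }\ J^A_\lambda(x)=P_{D_N}(x).
\end{equation}

We select the $e_i$ from a fixed orthonormal basis of $\HH$, starting with any $e_0$. At the same time, we simulate the method, answering its $N$th query point $\hat y_N$ by $(B_N(\hat y_N),P_{D_N}(\hat y_N))$. Once $e_0,\dots,e_{N-1}$ are chosen, the random vectors $\hat y_1,\dots,\hat y_N$ and $\hat x_1,\dots,\hat x_{N-1}$ of the simulation are defined. Their coefficients in the basis tend to zero for every seed, and hence in probability. So we can take for $e_N$ an unused basis vector such that, with probability at least $1-2^{-N}\varsigma$, its inner products with all these vectors are at most $\vartheta_N$ in absolute value. This choice does not depend on the seed.

With probability at least $1-\varsigma$, all these events occur. Then each $\hat y_N$ satisfies the hypothesis of \eqref{chain}. By induction on $N$, the simulation coincides with the actual run of the method on $(A,B)$. Moreover, $|\langle\hat x_N,e_i\rangle|\le\xi_i/2$ for $i>N$. Hence
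\[
\|\hat x_N-x^*\|^2\ge\frac14\sum_{i>N}\xi_i^2=\frac{\tau_{N+1}}4 .
\]

\textbf{Claim 7.} For every integer $N\ge N_*$, we have $\tau_{N+1}\ge\EE(N)^2/51200$.

Let $t=t(800N)$, so that $t<r_1$, and let $j\ge2$ be the first index with $r_j<t$. Then $\omega(r_j)\ge\frac12\omega(r_{j-1})\ge\frac12\omega(t)$. For $i\ge j$, we have $h_i\le400/F(t)=1/(2N)$. Thus
\[
\omega(r_{N+1})\ge\omega(r_{j+N})\ge\Bigl(1-\frac1{2N}\Bigr)^N\omega(r_j)\ge\frac{\omega(t)}4 .
\]
Since $R=2$, this says that $\tau_{N+1}\ge\EE(800N)^2/64$. Lemma~\ref{lem:rate} gives the claim.

The theorem follows from Claims 6 and 7, because $4\cdot51200<500^2$.
\end{proof}

\section{Examples}\label{S:4}

We now evaluate the rate for three problem classes. Optimality refers to the worst case over the class, in a separable infinite-dimensional space. The examples are analytical, and no numerical experiments are reported.

\subsection{Example: Linear Error Bound}

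Let $\varphi(r)=Lr$ and $\omega(t)=\kappa t$, where $\kappa L\ge800$. Then
\[
\EE(N)=R\sqrt{\kappa L/N},
\]
and \eqref{Nstar} holds with $N_*=\kappa L$. For any $\lambda_0\ge1/L$, Algorithm~\ref{alg} with zero tolerances attains this rate for large $N$, and the dependence on each of $N,\kappa,L,R$ is optimal.

Under a linear error bound, Tseng's method converges linearly to some solution \cite{Tseng}. In contrast, Theorem~\ref{th:lower} gives for each method a fixed problem, with a global linear error bound, on which convergence to $x^*$ is no faster than $N^{-1/2}$. So no method converges $R$-linearly to $x^*$ on this whole class, even if the constants in the linear rate may depend on the problem.

\subsection{Example: H\"older Continuity and H\"older Error Bounds}

Let $\varphi(r)=Hr^\nu$ and $\omega(t)=\kappa t^q$, where $\nu,q\in(0,1]$ and $\nu q<1$. Then
\[
\Lambda(s)=H^{\frac{2}{1+\nu}}s^{-\frac{1-\nu}{1+\nu}},\qquad
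\EE(N)=\sqrt{\kappa R}\,\Bigl(\frac{H^2R^{1+\nu}}{\kappa^{1-\nu}N^{1+\nu}}\Bigr)^{\frac{q}{4+2q(1-\nu)}}.
\]
By Remark~\ref{rem:cond}, the lower bound applies for all $H,\kappa,R>0$. The optimal order of $\|\hat x_N-x^*\|$ is shown below, together with that of the previous example.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|cc}
\hline
 & linear error bound & error bound of exponent $q$\\
\hline
$B$ Lipschitz & $N^{-1/2}$ & $N^{-q/2}$\\
$B$ $\nu$-H\"older & $N^{-(1+\nu)/(6-2\nu)}$ & $N^{-q(1+\nu)/(4+2q(1-\nu))}$\\
\hline
\end{tabular}
\end{center}

\subsection{Example: Projection onto a Fixed Point Set}

Consider nonexpansive maps $T\colon\HH\to\HH$ such that $x^*=P_{\operatorname{Fix}T}(0)$ has norm at most $R$ and
\[
\dist(x,\operatorname{Fix}T)\le\Gamma\|x-Tx\|,\qquad x\in\HH,
\]
where $\Gamma\ge1601$. Halpern's iteration $x_0=0$, $x_{n+1}=\frac{n+1}{n+2}Tx_n$ satisfies $\|x_n-Tx_n\|\le2R/(n+1)$ \cite{Lieder}. By \eqref{projineq},
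\begin{align*}
(n+2)^2\|x_{n+1}-x^*\|^2&\le(n+1)^2\|x_n-x^*\|^2+2(n+2)\langle x^*,x^*-x_{n+1}\rangle\\
&\le(n+1)^2\|x_n-x^*\|^2+4\Gamma R^2 .
\end{align*}
Hence $\|x_n-x^*\|\le2R\sqrt{\Gamma/(n+1)}$, the same order in $n$ as in the linearly regular case of \cite{BGBS}.

No method that evaluates $T$ can improve this bound by more than a constant factor. Indeed, run such a method on $T=J^A_1\circ(I-B)$, which costs two queries per evaluation, and apply Theorem~\ref{th:lower} with $\varphi(r)=r$ and $\omega(t)=\frac12(\Gamma-1)t$. Here $L_j=1/200$ in the normalization $R=2$. Letting $j\to\infty$ in \eqref{split} shows that $B$ is $20$-cocoercive, so $T$ is nonexpansive, and $\operatorname{Fix}T=\Omega$. The vector $x-Tx-B(x)+B(Tx)$ belongs to $(A+B)(Tx)$ and has norm at most $2\|x-Tx\|$. Thus $\dist(x,\Omega)\le\Gamma\|x-Tx\|$ for all $x$. After rescaling to a general $R$, we find that, with probability at least $1-\varsigma$, the error after $n$ evaluations of $T$ is at least $R\sqrt{\Gamma/n}/1200$ for every $n\ge\Gamma$.

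\section{Conclusion}\label{S:5}

With a Tikhonov term and a stepsize test that allows a tolerance, the double inertial projection--contraction scheme converges strongly to the minimum-norm solution. It needs neither Lipschitz continuity nor vanishing inertia. Its rate $\EE(N)$ is determined by the modulus of continuity and the error bound, and no method achieves a better order.

The constants have not been optimized, and the lower bound does not cover condition numbers $\varphi'(0)\omega'(0)$ below $800$. One question also remains for non-Lipschitz operators. There, Theorem~\ref{th:upper} uses either a target accuracy or the pair $(\omega,R)$, and we do not know whether the rate $\EE(N)$ can be attained for all large $N$ with neither.

\end{document}
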